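\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{lmodern}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\cL}{\mathcal L}

\title{Discrete total variation under the multinomial:\\
the maximal gain from the wrap-around edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

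\begin{document}
\maketitle

\begin{abstract}
We determine how much a test of uniformity on $n$ bins can gain when the linear
discrete total variation is replaced by the cyclic one. Both tests are
upper-tailed and randomized to have exact size $\alpha$. The gain is the ratio
of the sample sizes from which they have power at least $1-\beta$. For fixed
$0<\alpha<1-\beta<1$ and $n\to\infty$, its supremum over \emph{all}
alternatives is asymptotic to $\max(\kappa_1,\kappa_2)\sqrt n$, with explicit
constants. Thus the wrap-around edge, which at most doubles the statistic, can
divide the sample size by a factor of order $\sqrt n$, and by no more. The
constant $\kappa_1$ is attained by shallow linear ramps. Among alternatives for
which the linear test needs far more than $n$ observations, it is attained only
by sequences that are asymptotically such ramps. The constant $\kappa_2$ is
attained by a point mass in an end bin. In the opposite direction, the cyclic
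test of size $\alpha+o(1)$ rejects whenever the linear test of size $\alpha$
does, uniformly in the sample size.
\end{abstract}

\section{Introduction}

For a histogram $X\sim\Mult(N;p_1,\dots,p_n)$, the linear and the cyclic
discrete total variation are
\[
  d=\sum_{i=1}^{n-1}|X_{i+1}-X_i|,\qquad d^c=d+|X_n-X_1|.
\]
The comb test of Bani\'c and Elezovi\'c~\cite{ct} rejects uniformity when $d$
is large. In~\cite{p5} the same authors develop the variance theory of $d^c$.
Their statistical motivation is the monotone ramp, whose whole rise reappears
in the wrap edge. They show that this edge doubles the limiting signal of a
ramp, and they leave open whether it increases
power~\cite[\S2.4 and Remark~5.3]{p5}. \emph{Here we find the largest saving in
sample size that the wrap edge can produce when the number of bins is large.}

Since $d\le d^c\le2d$, one might expect the saving to be at most a factor of
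about four. In fact it is unbounded. Let $N_*(\bp)$ and $N_*^c(\bp)$ be the
sample sizes from which the linear and the cyclic test, each of exact size
$\alpha$, have power at least $1-\beta$ against $\bp$. For fixed
$0<\alpha<1-\beta<1$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
  \lim_{n\to\infty}\frac1{\sqrt n}\sup_{\bp\ne\bu}\frac{N_*(\bp)}{N_*^c(\bp)}
  =\max\left\{\frac{2\sqrt\pi}{\sigma_\infty(z_\alpha+z_\beta)},\
  \frac{\lambda_0}{\sqrt{\log((1-\beta)/\alpha)}}\right\}.
\end{equation}
Here $\bu$ is the uniform law, $z_\alpha,z_\beta$ are upper normal quantiles,
$\sigma_\infty\approx1.026$ is the dispersion constant of~\cite{p2,p5}, and
$\lambda_0\approx1.118$ solves an equation in Bessel functions. At size $0.05$
and power $0.8$ the limit is about $1.39$.

The two terms have different origins. The first comes from ramps. An absolute
difference responds quadratically to a shift that is smaller than its noise,
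and linearly to a larger one. A rise spread over $n-1$ edges is therefore
mostly lost, while the same rise in the wrap edge counts in full. The second
term comes from sparse histograms. An isolated observation adds $2$ to $d^c$
wherever it falls, but adds only $1$ to $d$ in an end bin. Most of our work is
the matching lower bound on $N_*^c$, which makes no assumption on the shape of
the alternative or on its distance from $\bu$.

The moments of these statistics under alternatives are studied
in~\cite{p3,p4,p5}, their limit laws for fixed $n$ in~\cite{limit}, and their
moments for fixed $N$ in~\cite{sparse}. The Gaussian analogue of $d$ is the sum
of absolute successive differences studied by Kamat~\cite{kamat}. The weakness
of the linear test against ramps was observed by simulation
in~\cite[Table~I]{ct}. A companion paper on power is mentioned in~\cite{limit};
we have not been able to consult it. We know of no earlier bound on the ratio
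in~\eqref{eq:intro}. Our passage to independent Poisson counts follows the
classical treatment of separable statistics by Holst~\cite{holst} and
Morris~\cite{morris}.

Section~\ref{sec:prelim} reduces the means to a single Poisson edge.
Sections~\ref{sec:dense} and~\ref{sec:sparse} treat the cases $N_*/n\to\infty$
and $N_*=O(n)$, each with an example and a matching bound.
Section~\ref{sec:main} combines them and bounds the cost of the wrap edge. The
normal approximation is proved in the Appendix.

\section{Preliminaries and Poisson structure}\label{sec:prelim}

Throughout, $n\ge3$ and $0<\alpha<1-\beta<1$, with $\alpha,\beta$ fixed. In
statements about sequences, $n\to\infty$ and both $N$ and $\bp$ depend on $n$.
The letters $c,C$ denote positive constants. In an argument about a sequence
they may depend on the sequence, but never on $n$.

\subsection{The two tests and their relative efficiency}

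Let $U$ be uniform on $(0,1)$ and independent of the data. The \emph{linear
test} rejects when $d+U>t_N$, and the \emph{cyclic test} rejects when
$d^c+U>t_N^c$. The thresholds are chosen to give size exactly $\alpha$ under
$\bu$; this is the usual randomization at the critical value. We write
$P_N(\bp)$ and $P_N^c(\bp)$ for the two powers.

\begin{definition}[Relative efficiency]
For $\bp\ne\bu$, let $N_*(\bp)$ be the least positive integer such that
$P_N(\bp)\ge1-\beta$ for all $N\ge N_*(\bp)$. Define $N_*^c(\bp)$ likewise, and
put
\[
  e_n(\bp)=N_*(\bp)/N_*^c(\bp).
\]
\end{definition}

This is the standard definition~\cite{nikitin}. Both sample sizes are finite,
because for fixed $n$ the thresholds are $o(N)$, while $d/N$ and $d^c/N$ have
positive limits under $\bp$.

Let $\Phi$ be the standard normal distribution function and
$z_\alpha=\Phi^{-1}(1-\alpha)$. For independent standard normal $Z_1,Z_2,Z_3$,
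the constant of~\cite[Theorem~3.1]{p5} is
\begin{equation}\label{eq:sigma}
  \sigma_\infty^2=\Var|Z_2-Z_1|+2\Cov(|Z_2-Z_1|,|Z_3-Z_2|)
  =\frac83+\frac{4\sqrt3-12}{\pi}.
\end{equation}
Let $\lambda_0$ be the positive root of
$e^{-2\lambda}(I_0(2\lambda)+I_1(2\lambda))=\frac12$, where $I_0,I_1$ are
modified Bessel functions; its uniqueness is shown in
Section~\ref{sec:sparse}. Put
\begin{equation}\label{eq:constants}
  \tau=\sigma_\infty(z_\alpha+z_\beta),\quad
  \rho=\log\frac{1-\beta}{\alpha},\quad
  \kappa_1=\frac{2\sqrt\pi}{\tau},\quad
  \kappa_2=\frac{\lambda_0}{\sqrt\rho}.
\end{equation}
All four numbers are positive.

\subsection{One Poisson edge}

Let $D$ be the difference of independent Poisson variables with means
$a=s+x/2$ and $b=s-x/2$, where $|x|\le2s$. Write
\[
  \E|D|=m(s)+g(s,x),\qquad g(s,0)=0.
\]
The function $m$ is classical (see \cite[Lemma~3.1]{sparse}):
\begin{equation}\label{eq:m}
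\begin{gathered}
  m(s)=2se^{-2s}\bigl(I_0(2s)+I_1(2s)\bigr),\qquad m'(s)=2q(s),\\
  q(s):=e^{-2s}I_0(2s)=\frac1\pi\int_0^\pi e^{-2s(1-\cos t)}\,dt.
\end{gathered}
\end{equation}
Thus $q$ is strictly decreasing and convex. Laplace's method gives
$q(s)\sim(4\pi s)^{-1/2}$ as $s\to\infty$, and shows that $m,m',m''$ are
asymptotic to $2\sqrt{s/\pi}$ and its first two derivatives. Also
$m(s)\le\sqrt{2s}$, since $\Var D=2s$.

\begin{lemma}[Response of one edge]\label{lem:edge}
\begin{enumerate}
\item[(i)] For $|x|\le2s$ we have $|x|-m(s)\le g(s,x)\le|x|$ and, with absolute
constants,
\[
  g(s,x)\asymp\frac{x^2}{1+\sqrt s+|x|}.
\]
\item[(ii)] If $s\to\infty$ and $x/\sqrt s\to0$, then
$g(s,x)=(1+o(1))\,x^2/(2\sqrt{\pi s})$.
\item[(iii)] As $\lambda\to\infty$, uniformly in $s\ge0$,
\[
  m(\lambda)+m'(\lambda)(s-\lambda)-m(s)
  =(1+o(1))\frac{(\sqrt s-\sqrt\lambda)^2}{\sqrt{\pi\lambda}}.
\]
\end{enumerate}
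\end{lemma}

\begin{proof}
Differentiation of the Poisson weights gives
$\partial_x\E f(D)=\frac12\E[f(D+1)-f(D-1)]$ for $f$ of polynomial growth.
Hence
\[
  \partial_xg=\E\sgn D,\qquad
  \partial_x^2g=\Pr(D=0)+\tfrac12\Pr(|D|=1).
\]
So $g$ is even, convex and $1$-Lipschitz in $x$. With $\E|D|\ge|x|$, this
proves the first part of (i). Fourier inversion gives
\begin{equation}\label{eq:fourier}
  \Pr(D=j)=\frac1\pi\int_0^\pi e^{-2s(1-\cos t)}\cos(x\sin t-jt)\,dt\le q(s).
\end{equation}
Therefore $g\le\min\{|x|,q(s)x^2\}$, which is the upper estimate in (i). For
the lower estimate, let $s>0$ and $|x|\le\min\{2s,1+\sqrt s\}$. Then
$(\sqrt a-\sqrt b)^2\le x^2/(2s)\le2$, so
\[
  \Pr(D=0)=e^{-(\sqrt a-\sqrt b)^2}q(\sqrt{ab})\ge e^{-2}q(s)
  \ge\frac{c}{1+\sqrt s}.
\]
Two integrations prove the estimate in this range. For larger $|x|$ it follows
because $g/|x|$ increases with $|x|$.

For (ii), apply $1-\cos y\le y^2/2$ in~\eqref{eq:fourier}. For $s\ge1$ and
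$|j|\le1$ this gives $\Pr(D=j)=q(s)[1+O((1+x^2)/s)]$. Now integrate
$\partial_x^2g$ twice.

In (iii), the fraction on the right is the gap between $2\sqrt{s/\pi}$ and its
tangent at $\lambda$. For $s\ge\sqrt\lambda$, compare second derivatives in the
integral form of Taylor's remainder. For $s<\sqrt\lambda$, both sides are
$(1+o(1))\sqrt{\lambda/\pi}$.
\end{proof}

\subsection{Drift of the two statistics}

Let $X^{(k)}$ be the histogram of the first $k$ terms of an independent
sequence with law $\bp$, and let $\Pi\sim\Poi(N)$ be independent of it. Put
$X=X^{(N)}$ and $Y=X^{(\Pi)}$, so that the $Y_i\sim\Poi(Np_i)$ are independent.
Write $\mu_N(\bp)=\E d(Y)$, and call
\[
  \Gamma_N=\frac{\mu_N(\bp)-\mu_N(\bu)}{\sqrt N}
\]
the \emph{drift} of $d$. The drift $\Gamma_N^c$ of $d^c$ is defined in the same
way.

\begin{lemma}[A large drift decides the test]\label{lem:drift}
There is $C_0=C_0(\alpha,\beta)$ such that, for all $n,N,\bp$,
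\[
  \Gamma_N>C_0\ \Longrightarrow\ P_N\ge1-\beta,\qquad
  \Gamma_N<-C_0\ \Longrightarrow\ P_N<1-\beta.
\]
The same holds for $\Gamma_N^c$ and $P_N^c$.
\end{lemma}

\begin{proof}
One more observation changes $d$ by at most $2$, so
$\E|d(X)-d(Y)|\le2\sqrt N$. Each edge of $Y$ is independent of all but at most
two other edges, so $\Var d(Y)\le3\sum_i\Var(Y_{i+1}-Y_i)\le6N$. Hence
$\E|d(X)+U-\mu_N(\bp)|\le6\sqrt N$. Markov's inequality under $\bu$ gives
$|t_N-\mu_N(\bu)|\le C\sqrt N$, and under $\bp$ it then gives both
implications. The cyclic case is identical.
\end{proof}

With $p_{n+1}=p_1$, put
\[
  s_i=\frac{p_i+p_{i+1}}2,\quad \delta_i=p_{i+1}-p_i,\quad
  \Delta=p_n-p_1,\quad V=\sum_{i<n}|\delta_i|.
\]
Then $\sum_{i=1}^ns_i=1$ and $V\ge|\Delta|$. The drift has three parts:
\begin{gather*}
  G_N=\frac1{\sqrt N}\sum_{i<n}g(Ns_i,N\delta_i),\qquad W_N=\sqrt N\,|\Delta|,\\
  J_N=\frac1{\sqrt N}\sum_{i=1}^n\bigl[m(N/n)-m(Ns_i)\bigr].
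\end{gather*}
They are the signal of the chain, the signal of the wrap edge, and a loss due
to the concavity of $m$. By Lemma~\ref{lem:edge}(i) and $m(s)\le\sqrt{2s}$,
\begin{equation}\label{eq:drift}
\begin{aligned}
  \Gamma_N&=G_N-J_N+O(\sqrt{s_n}+n^{-1/2}),\\
  \Gamma_N^c&=G_N+W_N-J_N+O(\sqrt{s_n}).
\end{aligned}
\end{equation}
Sum Lemma~\ref{lem:edge}(iii) over $s=Ns_i$, with $\lambda=N/n$. The linear
terms cancel, so as $N/n\to\infty$, uniformly in $\bp$,
\begin{equation}\label{eq:H}
  J_N=(1+o(1))H,\qquad
  H:=\sqrt{\frac n\pi}\sum_{i=1}^n\Bigl(\sqrt{s_i}-\frac1{\sqrt n}\Bigr)^2.
\end{equation}
The loss $H$ does not depend on $N$, whereas the signals grow with $N$.

\begin{lemma}[Growth of the chain signal]\label{lem:growth}
For $N'\ge N$,
\begin{equation}\label{eq:scale}
  G_{N'}\ge c\sqrt{N'/N}\,G_N.
\end{equation}
For nonempty $I\subset\{1,\dots,n-1\}$ and
$0\le y\le\sqrt N\sum_{i\in I}|\delta_i|$,
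\begin{equation}\label{eq:CS}
  G_N\ge\frac{c\,y^2}{y+\sum_{i\in I}(N^{-1/2}+\sqrt{s_i})}.
\end{equation}
In particular, for $N\ge n$ and $0\le y\le\sqrt N\,V$,
\begin{equation}\label{eq:CSall}
  G_N\ge\frac{c\,y^2}{y+\sqrt n}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:edge}(i),
\[
  G_N\asymp\sum_{i<n}\frac{N\delta_i^2}{N^{-1/2}+\sqrt{s_i}+\sqrt N|\delta_i|}.
\]
This gives~\eqref{eq:scale} term by term. The Cauchy--Schwarz inequality
gives~\eqref{eq:CS} for the largest allowed $y$, and the bound increases
with $y$. For~\eqref{eq:CSall}, use $\sum_i\sqrt{s_i}\le\sqrt n$.
\end{proof}

\section{Dense histograms and ramps}\label{sec:dense}

When the loss and the chain signal are bounded, the three parts of the drift
determine both powers. The following proposition is proved in
Appendix~\ref{app:clt}.

\begin{proposition}[Asymptotic power]\label{prop:power}
Suppose that $n\to\infty$, $N/n\to\infty$ and $H+G_N=O(1)$. Then both
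\[
  \frac{d-\mu_N(\bu)}{\sqrt N}-(G_N-H)\quad\text{and}\quad
  \frac{d^c-\mu_N(\bu)}{\sqrt N}-(G_N+W_N-H)
\]
converge in law to $\mathcal N(0,\sigma_\infty^2)$. Consequently,
\begin{align*}
  P_N&=\Phi\Bigl(\frac{G_N-H}{\sigma_\infty}-z_\alpha\Bigr)+o(1),\\
  P_N^c&=\Phi\Bigl(\frac{G_N+W_N-H}{\sigma_\infty}-z_\alpha\Bigr)+o(1).
\end{align*}
\end{proposition}

\subsection{The gain on a shallow ramp}

\begin{theorem}[Ramp efficiency]\label{thm:ramp}
Let $0<|\Delta|=o(n^{-5/4})$, and let $\mathbf r$ be the ramp
\begin{equation}\label{eq:ramp}
  r_i=\frac1n+\Delta\Bigl(\frac{i-1}{n-1}-\frac12\Bigr),\qquad 1\le i\le n.
\end{equation}
Then
\[
  N_*^c(\mathbf r)\sim\frac{\tau^2}{\Delta^2},\qquad
  N_*(\mathbf r)\sim\frac{2\tau\sqrt{\pi n}}{\Delta^2},\qquad
  e_n(\mathbf r)\sim\kappa_1\sqrt n.
\]
Moreover, if $N\Delta^2\to\infty$ and $N\Delta^2=o(\sqrt n)$, then
$P_N^c(\mathbf r)\to1$ while $P_N(\mathbf r)\to\alpha$.
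\end{theorem}

\begin{proof}
Since $|s_i-1/n|\le|\Delta|$, we have $H\le n^{5/2}\Delta^2\to0$. Consider
sample sizes with $W_N\ge c$; for these, $N/n\to\infty$. If $W_N=O(n^{1/4})$,
then Lemma~\ref{lem:edge}(ii) applies to every edge of the chain and gives
\[
  G_N\sim\frac{W_N^2}{2\sqrt{\pi n}}=O(1).
\]
Proposition~\ref{prop:power} now gives the last assertion. It also shows that,
in this range, $P_N^c$ passes $1-\beta$ at $W_N=\tau+o(1)$ and $P_N$ passes it
at $W_N^2=(2\tau+o(1))\sqrt{\pi n}$. If $W_N/n^{1/4}\to\infty$, then
$G_N\to\infty$ by~\eqref{eq:CSall}. Both drifts then tend to infinity, so by
Lemma~\ref{lem:drift} neither power falls below $1-\beta$ again.
\end{proof}

\subsection{Optimality of the ramp}

We first sharpen~\eqref{eq:CSall}: for a given $V$, the chain signal is
asymptotically smallest when all steps have the same size.

\begin{lemma}[Sharp chain bound]\label{lem:sharp}
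Under the assumptions of Proposition~\ref{prop:power},
\[
  G_N\ge\frac{N(V^2+R^2)}{2\sqrt{\pi n}}-o(1),\qquad
  R:=\sum_{i<n}\Bigl||\delta_i|-\frac Vn\Bigr|.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:CSall}, $\sqrt N\,V=O(n^{1/4})$. Put $\Lambda=\sqrt{N/n}$, and let
$I$ consist of the $i<n$ with
\[
  Ns_i\ge\Lambda\quad\text{and}\quad\sqrt N|\delta_i|\le n^{-1/8}\sqrt{s_i}.
\]
Let $x_i=|\delta_i|$ for $i\in I$, and $x_i=0$ for all other $i\le n$. Put
$V'=\sum_ix_i$ and $y=\sqrt N(V-V')$. Every $i<n$ outside $I$ satisfies
$\sqrt{s_i}\le\sqrt{\Lambda/N}+n^{1/8}\sqrt N|\delta_i|$. Applied to these
edges, \eqref{eq:CS} gives $y^2\le C(\sqrt{n/\Lambda}+n^{1/8}y)$. Hence
$y=o(n^{1/4})$.

Put $w_i=\sqrt{s_i/n}$. Then $\sum_iw_i\le1$, and $\sum_i|w_i-1/n|\to0$ because
$H=O(1)$. By Lemma~\ref{lem:edge}(ii),
\[
  G_N\ge(1-o(1))\frac{N}{2\sqrt{\pi n}}\sum_{i\in I}\frac{x_i^2}{w_i}.
\]
Expanding the square and then using Cauchy--Schwarz, we get
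\[
  \sum_{i\in I}\frac{x_i^2}{w_i}
  \ge V'^2+\sum_{w_i>0}\frac{(x_i-V'w_i)^2}{w_i}
  \ge V'^2+\Bigl(\sum_i|x_i-V'w_i|\Bigr)^2.
\]
The last sum is at least $R-2(V-V')-o(V)$. Since $R\le2V$, the bounds on
$\sqrt N\,V$ and $y$ complete the proof.
\end{proof}

\begin{theorem}[Dense bound and its extremal sequences]\label{thm:dense}
For every sequence of alternatives with $N_*(\bp)/n\to\infty$,
\[
  \limsup_{n\to\infty}\frac{e_n(\bp)}{\sqrt n}\le\kappa_1.
\]
If such a sequence satisfies $e_n(\bp)\sim\kappa_1\sqrt n$, then
\begin{equation}\label{eq:rigid}
  0<|\Delta|=o(n^{-5/4}),\qquad
  \sum_{i<n}\Bigl|\delta_i-\frac{\Delta}{n-1}\Bigr|=o(|\Delta|).
\end{equation}
\end{theorem}

The alternative is not assumed to be close to $\bu$. The proof shows that a
large gain forces it into the range of Proposition~\ref{prop:power}.

\begin{proof}
Suppose that $\liminf e_n/\sqrt n\ge\kappa$ for some finite
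$\kappa\ge\kappa_1$. It suffices to prove that $\kappa=\kappa_1$ and
that~\eqref{eq:rigid} holds, and we may pass to subsequences. Put
\[
  N'=N_*-1,\qquad
  N=\max\Bigl\{N_*^c,\ \Bigl\lceil\frac{N'}{\kappa\sqrt n}\Bigr\rceil,\
  \bigl\lceil\sqrt{nN'}\bigr\rceil\Bigr\},
\]
and write $K=N'/N$ and $W=W_N$. Then
\[
  P_{N'}<1-\beta\le P_N^c,\qquad \frac Nn\to\infty,\qquad
  K\sim\min\bigl\{\kappa\sqrt n,\sqrt{N'/n}\bigr\}\to\infty.
\]
According to whether $N'\ge\kappa^2n^2$ or not, we may assume one of
\[
  \text{(A)}\quad K\sim\kappa\sqrt n,\qquad\qquad
  \text{(B)}\quad N=O(n^{3/2}).
\]

\medskip
\emph{The wrap signal controls the other terms.}
Lemma~\ref{lem:drift} and \eqref{eq:drift}--\eqref{eq:scale} give
\[
  G_{N'}\le C(1+H),\quad H\le C(1+G_N+W),\quad G_N\le CK^{-1/2}G_{N'}.
\]
Since $K\to\infty$, these imply
\begin{equation}\label{eq:apriori}
  H+G_{N'}\le C(1+W).
\end{equation}

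\medskip
\emph{In case \textup{(A)}, $W$ is bounded.}
Apply~\eqref{eq:CSall} at sample size $N'$ with $y=\sqrt K\,W$. It gives
$G_{N'}\ge cW\min\{W,\sqrt K\}$. By~\eqref{eq:apriori}, $W=O(1)$.

\medskip
\emph{In case \textup{(B)}, $W\to0$.}
Suppose that $W\ge c$ along a subsequence. By reflection assume $p_1\ge p_n$,
so that $p_1\ge|\Delta|\ge cn^{-3/4}$. Some bin has probability at most
$1/n\le p_1/2$. Let $j$ be the least index with $p_{j+1}\le p_1/2$, and put
$I=\{1,\dots,j\}$. For $i\in I$ we have $s_i\ge p_1/4\ge4/n$, whence
\[
  (N')^{-1/2}\le\sqrt{s_i}\le2\sqrt n\,\bigl(\sqrt{s_i}-n^{-1/2}\bigr)^2.
\]
Therefore $\sum_{i\in I}((N')^{-1/2}+\sqrt{s_i})\le CH\le CW$. Also
$\sum_{i\in I}|\delta_i|\ge|\Delta|/2$. Now~\eqref{eq:CS}, at sample size $N'$
with $y=\sqrt K\,W/2$, gives $G_{N'}\ge c\sqrt K\,W$. This
contradicts~\eqref{eq:apriori}.

\medskip
\emph{Comparison of the powers.}
In both cases $H$ and $G_{N'}$ are bounded and $G_N\to0$. So
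Proposition~\ref{prop:power} applies at $N$ and at $N'$. With $T=\tau+H$, it
turns $P_{N'}<1-\beta\le P_N^c$ into
\[
  G_{N'}\le T+o(1),\qquad W\ge T-o(1).
\]
The second inequality excludes case (B). In case (A), Lemma~\ref{lem:sharp}
gives
\[
  T+o(1)\ge\frac{N'(V^2+R^2)}{2\sqrt{\pi n}}
  \ge\frac{N'\Delta^2}{2\sqrt{\pi n}}
  =\frac{KW^2}{2\sqrt{\pi n}}
  \ge\frac{\kappa}{\kappa_1}\,\frac{T^2}{\tau}-o(1).
\]
Since $T\ge\tau>0$, this forces $\kappa=\kappa_1$ and $H\to0$. Every member of
the chain then tends to $\tau$. Thus $\Delta\ne0$, $V\sim|\Delta|$ and
$R=o(|\Delta|)$.

Assume $\Delta>0$, again by reflection. Then
$\sum_{i<n}(|\delta_i|-\delta_i)=V-\Delta=o(\Delta)$. With $R=o(\Delta)$, this
proves the second part of~\eqref{eq:rigid}. Summing the steps and using
$\sum_ip_i=1$ gives $p_i=r_i+o(\Delta)$ uniformly in $i$, with $r_i$ as
in~\eqref{eq:ramp}. Hence $s_i\le1/n-\Delta/5$ for $i\le n/5$, and so
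$n^{-1/2}-\sqrt{s_i}\ge\sqrt n\,\Delta/10$ for these $i$. It follows that
$H\ge cn^{5/2}\Delta^2$, which proves $\Delta=o(n^{-5/4})$.
\end{proof}

\section{Sparse histograms and the end bin}\label{sec:sparse}

For sparse data it is convenient to count overlaps, as
in~\cite[Eq.~(1)]{sparse}. With $X_{n+1}=X_1$ and
$S=\sum_{i=1}^n\min(X_i,X_{i+1})$,
\begin{equation}\label{eq:overlap}
  d^c=2N-2S,\qquad d=2N-X_1-X_n-2\sum_{i<n}\min(X_i,X_{i+1}).
\end{equation}
Given the data, the cyclic test thus rejects with probability $\varphi_N(S)$,
for a nonincreasing function $\varphi_N$.

Let $L(a,b)$ be the expected minimum of independent Poisson variables with
means $a$ and $b$. By~\eqref{eq:m},
\[
  \ell(y):=\frac{L(y,y)}y=1-e^{-2y}\bigl(I_0(2y)+I_1(2y)\bigr)
  =1-\int_0^1q(ty)\,dt.
\]
So $\ell$ is concave and increases strictly from $\ell(0)=0$ to $1$. In
particular, $\lambda_0$ is the unique solution of $\ell=\frac12$. Also
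\begin{equation}\label{eq:nullmean}
  \mu_N(\bu)=2N\Bigl(1-\frac1n\Bigr)\bigl(1-\ell(N/n)\bigr).
\end{equation}

\subsection{The gain on a point mass}

Call the cyclic edge $i$ \emph{light} if $\max(p_i,p_{i+1})\le n^{-3/4}$. Let
$\cL$ be the set of light edges, and put
\[
  S_\cL=\sum_{i\in\cL}\min(X_i,X_{i+1}),\quad
  \theta_n=n\sum_{i\in\cL}p_ip_{i+1},\quad
  \omega_n=\sum_{i\in\cL}s_i.
\]

\begin{lemma}[Poisson limit]\label{lem:poisson}
If $N^2/n\to x\in(0,\infty)$ and $\theta_n\to\theta<\infty$, then $S_\cL$
converges in law to $\Poi(\theta x)$. In particular, under $\bu$ the variable
$S$ converges in law to $\Poi(x)$.
\end{lemma}

\begin{proof}
For each pair of observations, consider the event that they occupy the two
bins of a light edge. It has probability $2\theta_n/n$ and is independent of
the family of events of disjoint pairs. By the Chen--Stein
bound~\cite[Theorem~1]{agg}, the number of these events that occur is within
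$2(b_1+b_2)$, in total variation, of the Poisson law with the same mean. Here
$b_1$ sums the products of probabilities over intersecting pairs, and $b_2$
sums the joint probabilities over distinct intersecting pairs. The mean tends
to $\theta x$, and
\[
  b_1\le N^3\Bigl(\frac{2\theta_n}n\Bigr)^2\to0,\qquad
  b_2\le N^3\,\frac{2\theta_n}n\,2n^{-3/4}\to0.
\]
Outside an event of probability at most $b_2$, no two such pairs intersect, and
their number is then $S_\cL$.
\end{proof}

\begin{theorem}[End-bin efficiency]\label{thm:point}
For $\mathbf e=(1,0,\dots,0)$,
\[
  N_*^c(\mathbf e)\sim\sqrt{\rho n},\qquad N_*(\mathbf e)\sim\lambda_0n,\qquad
  e_n(\mathbf e)\sim\kappa_2\sqrt n.
\]
Moreover, $N_*^c(\bp)\ge N_*^c(\mathbf e)$ for every $\bp\ne\bu$.
\end{theorem}

\begin{proof}
Under $\mathbf e$ we have $S=0$. Hence, for every $\bp$,
\[
  P_N^c(\bp)\le P_N^c(\mathbf e)=\varphi_N(0)
  =\min\Bigl\{1,\frac{\alpha}{\Pr_\bu(S=0)}\Bigr\},
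\]
which proves the last claim. The probability $\Pr_\bu(S=0)$ is nonincreasing in
$N$ and tends to $e^{-x}$ when $N^2/n\to x$. This gives
$N_*^c(\mathbf e)\sim\sqrt{\rho n}$. For the linear test,
$\mu_N(\mathbf e)=N$, so~\eqref{eq:nullmean} gives
\[
  \Gamma_N=\sqrt N\,\bigl[2\ell(N/n)-1+O(1/n)\bigr].
\]
Lemma~\ref{lem:drift} now gives $N_*(\mathbf e)\sim\lambda_0n$.
\end{proof}

\subsection{Optimality of the point mass}

We must compare the cyclic test at $N\asymp\sqrt n$ with the linear test at
$N\asymp n$. The first lemma links the two scales through the products
$p_ip_{i+1}$. The second solves the resulting extremal problem.

\begin{lemma}[Mean overlap]\label{lem:overlap}
For $0\le a\le b$ and $s=(a+b)/2>0$,
\[
  c\,a\min(1,b)\le L(a,b)\le s\,\ell(ab/s).
\]
The variance of the minimum is at most $2L(a,b)$.
\end{lemma}

\begin{proof}
Let $\xi\sim\Poi(a)$ and $\eta\sim\Poi(b)$ be independent. For the lower bound,
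use $L\ge(1-e^{-a})(1-e^{-b})$ if $a\le1$, and $L\ge L(a,a)\ge a\ell(1)$ if
$a\ge1$.

For the upper bound we may assume $a>0$. For $k\ge1$, the function
\[
  t\longmapsto\Pr\bigl(\Poi(e^t)\ge k\bigr)
  =\int_{-\infty}^t\frac{e^{kv-e^v}}{(k-1)!}\,dv
\]
is the distribution function of a log-concave density, so it is log-concave.
Since $L(a,b)=\sum_{k\ge1}\Pr(\xi\ge k)\Pr(\eta\ge k)$, we get
$L(a,b)\le L(h,h)=h\ell(h)$ with $h=\sqrt{ab}\le s$. Concavity and $\ell(0)=0$
give $h\ell(h)\le s\,\ell(h^2/s)$.

Finally, the Poisson Poincar\'e inequality bounds the variance by
\[
  a\Pr(\xi<\eta)+b\Pr(\eta<\xi)
  =\E[\xi;\xi\le\eta]+\E[\eta;\eta\le\xi]\le2L(a,b).\qedhere
\]
\end{proof}

\begin{lemma}[The sparse extremal problem]\label{lem:extremal}
Let $\lambda>0$, $0\le\theta<1$ and $0\le\omega\le1$. Suppose that
\begin{equation}\label{eq:extremal}
  \ell(\lambda)\le\omega\,\ell(\lambda\theta/\omega)+\frac{1-\omega}2,
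\end{equation}
where the first term on the right is $0$ if $\omega=0$. Then
$\lambda^2(1-\theta)\le\lambda_0^2$.
\end{lemma}

\begin{proof}
Put $f=\ell-\frac12$ and $\psi(t)=f(t)/t$. We first show that $\psi(t)$ is a
concave function of $w=t^{-2}$ on $t\ge\lambda_0$.

The Bessel series give $\ell(1)<1-\frac{15}4e^{-2}<\frac12$, so $\lambda_0>1$.
From $(t\ell)'=1-q$ we get $tf'(t)=e^{-2t}I_1(2t)$. The bound of
Amos~\cite{amos},
\[
  \frac{I_1(z)}{I_0(z)}\ge\frac{z}{\frac12+\sqrt{z^2+\frac94}}\qquad(z\ge0),
\]
implies $I_0(z)\le(1+1/z)I_1(z)$ for $z\ge2$. Since $I_1'=I_0-I_1/z$, this says
that $(tf')'\le0$ for $t\ge1$. Now
\[
  \frac{d\psi}{dw}=\frac t2(f-tf'),\qquad
  \frac d{dt}\frac{d\psi}{dw}=\frac12\bigl[f-t(tf')'\bigr]\ge0
  \quad(t\ge\lambda_0).
\]
As $w$ decreases with $t$, the concavity follows.

We may assume $\lambda>\lambda_0$. Then~\eqref{eq:extremal} forces $\omega>0$
and reads $0<f(\lambda)\le\omega f(y)$, with $y=\lambda\theta/\omega$. Hence
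$y\ge\lambda$ and $\psi(\lambda)\le\theta\psi(y)$. On the other hand, concavity
and $\psi(\lambda_0)=0$ give
\[
  \psi(\lambda)\ge\frac{\lambda_0^{-2}-\lambda^{-2}}{\lambda_0^{-2}-y^{-2}}\,\psi(y)
  \ge\Bigl(1-\frac{\lambda_0^2}{\lambda^2}\Bigr)\psi(y).
\]
Since $\psi(y)>0$, we obtain $\theta\ge1-\lambda_0^2/\lambda^2$.
\end{proof}

\begin{theorem}[Sparse bound]\label{thm:sparse}
For every sequence of alternatives with $N_*(\bp)=O(n)$,
\[
  \limsup_{n\to\infty}\frac{e_n(\bp)}{\sqrt n}\le\kappa_2.
\]
\end{theorem}

\begin{proof}
Put $N=N_*^c$ and $N'=N_*-1$. Theorem~\ref{thm:point} gives $N\ge c\sqrt n$, so
$e_n/\sqrt n$ is bounded. Consider a subsequence on which it tends to some
$\kappa>0$. Along a further subsequence,
\[
  N^2/n\to x\in(0,\infty),\qquad N'/n\to\lambda=\kappa\sqrt x.
\]

\medskip
\emph{The alternative produces few overlaps.}
Choose $k$ with $\Pr(\Poi(x)\le k)>\alpha$. By Lemma~\ref{lem:poisson},
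$\varphi_N(j)=0$ for all $j>k$ once $n$ is large. Hence
$\Pr_\bp(S\le k)\ge1-\beta$. Let $\tilde S$ be the value of $S$ after an
independent $\Poi(N/2)$ number of observations. Adding observations never
decreases $S$, so $\Pr(\tilde S\le k)\ge1-\beta-o(1)$.

Each term of $\tilde S$ is independent of all but two other terms, so
Lemma~\ref{lem:overlap} gives $\Var\tilde S\le6\E\tilde S$. Chebyshev's
inequality therefore forces $\E\tilde S=O(1)$. By the lower bound in the same
lemma, a light edge contributes at least $cN^2p_ip_{i+1}$ to this mean, and any
other edge at least $cN^2n^{-3/4}\min(p_i,p_{i+1})$. Thus
\begin{equation}\label{eq:heavy}
  \theta_n=O(1),\qquad\sum_{i\notin\cL}\min(p_i,p_{i+1})=O(n^{-1/4}).
\end{equation}
Pass to a subsequence on which $\theta_n\to\theta$, $\omega_n\to\omega$, and
$\varphi_N\to\varphi$ pointwise.

\medskip
\emph{The cyclic test succeeds at $N$.}
Since $\varphi_N(S)\le\varphi_N(S_\cL)$, Lemma~\ref{lem:poisson} gives
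\[
  \E\varphi(\Poi(\theta x))\ge1-\beta,\qquad\E\varphi(\Poi(x))=\alpha.
\]
As $\varphi$ is nonincreasing, $\theta<1$. The likelihood ratio of
$\Poi(\theta x)$ to $\Poi(x)$ is then at most $e^{(1-\theta)x}$, so
\begin{equation}\label{eq:xrho}
  (1-\theta)x\ge\rho.
\end{equation}

\medskip
\emph{The linear test fails at $N'$.}
Lemma~\ref{lem:drift} gives $\Gamma_{N'}\le C_0$. By~\eqref{eq:overlap}
and~\eqref{eq:nullmean}, this implies
\[
  \ell(\lambda)\le\frac{p_1+p_n}2
  +\frac1{N'}\sum_{i=1}^nL(N'p_i,N'p_{i+1})+o(1).
\]
The number $\omega_n$ is at most the total mass of the bins with
$p_i\le n^{-3/4}$, so $p_1+p_n\le1-\omega_n+2n^{-3/4}$. The edges outside $\cL$
contribute $o(1)$, by~\eqref{eq:heavy} and $L(a,b)\le\min(a,b)$. By
Lemma~\ref{lem:overlap} and Jensen's inequality, the light edges contribute at
most
\[
  \sum_{i\in\cL,\ s_i>0}s_i\,\ell\Bigl(\frac{N'p_ip_{i+1}}{s_i}\Bigr)
  \le\omega_n\,\ell\Bigl(\frac{N'\theta_n}{n\omega_n}\Bigr),
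\]
read as $0$ when $\omega_n=0$. Since $\ell$ is bounded and continuous, we
obtain~\eqref{eq:extremal} in the limit. Lemma~\ref{lem:extremal}
and~\eqref{eq:xrho} now give
\[
  \kappa^2=\frac{\lambda^2}x\le\frac{\lambda_0^2}{(1-\theta)x}
  \le\frac{\lambda_0^2}\rho=\kappa_2^2.\qedhere
\]
\end{proof}

\section{Maximal gain and cost of the wrap edge}\label{sec:main}

\begin{theorem}[Maximal relative efficiency]\label{thm:main}
For fixed $0<\alpha<1-\beta<1$, with the constants of~\eqref{eq:constants},
\[
  \lim_{n\to\infty}\frac1{\sqrt n}\sup_{\bp\ne\bu}e_n(\bp)
  =\max(\kappa_1,\kappa_2).
\]
\end{theorem}

\begin{proof}
Theorems~\ref{thm:ramp} and~\ref{thm:point} give the lower bound. Every
sequence of alternatives has a subsequence on which $N_*/n$ is bounded or tends
to infinity. So Theorems~\ref{thm:dense} and~\ref{thm:sparse} give the upper
bound.
\end{proof}

\begin{remark}[Both constants are needed]
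For $\alpha=0.05$ and $\beta=0.2$ we have $\kappa_1\approx1.39$ and
$\kappa_2\approx0.67$, so the ramp is extremal. For fixed $\alpha$ and
$\beta\to0$, the constant $\kappa_1$ tends to zero and $\kappa_2$ does not. The
point mass is therefore extremal when the required power is high enough.
\end{remark}

The opposite comparison involves only the null laws, because $d^c\ge d$.

\begin{proposition}[Vanishing cost]\label{prop:cost}
There is a sequence $\varepsilon_n\to0$ such that, for large $n$ and every $N$,
the cyclic test of size $\alpha+\varepsilon_n$ rejects whenever the linear test
of size $\alpha$ does, both using the same $U$. In particular, it is at least
as powerful against every alternative.
\end{proposition}

\begin{proof}
Put $\varepsilon_n=\sup_{N,t}\Pr_\bu(d+U\le t<d^c+U)$. The region $d^c+U>t_N$
contains the linear rejection region and has size at most
$\alpha+\varepsilon_n$. It remains to show that the probability defining
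$\varepsilon_n$ tends to zero along any sequence $(N,t)$ with
$N/n\to\lambda\in[0,\infty]$. If $\lambda=0$, use $\Pr(d\ne d^c)\le2N/n$. If
$\lambda=\infty$, Proposition~\ref{prop:power} gives both statistics the same
continuous limit law under the same normalization.

Let $0<\lambda<\infty$. Take $\lfloor n/5\rfloor$ disjoint blocks of five
consecutive bins. Call a block active if its counts are $(0,1,1,0,0)$ or
$(0,1,0,1,0)$. The number $Q$ of active blocks has mean asymptotic to
$2\lambda^2e^{-5\lambda}n/5$, and variance $O(N)$ by the Efron--Stein
inequality. So $Q\to\infty$ in probability.

Condition on $U$, on the set of active blocks, and on all counts outside them.
The two patterns are then equally likely, independently across the active
blocks. They contribute $2$ and $4$ to $d$, and the choice does not affect
$X_n-X_1$. The event $d+U\le t<d^c+U$ confines $d$ to $|X_n-X_1|$ integer
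values, so its conditional probability is at most $C|X_n-X_1|/\sqrt{Q+1}$. This
tends to zero in probability, and bounded convergence completes the proof.
\end{proof}

\begin{remark}[Status of the results]
All statements above are proved for fixed $\alpha,\beta$ as $n\to\infty$, with
no rate of convergence. The value of $\kappa_2$ depends on the randomization,
because the sparse null limit is discrete. The ramps of
Theorem~\ref{thm:ramp} are detected by the cyclic test only at sample sizes
much larger than $n^{5/2}$. The theorems compare the two total variation tests
with each other; they do not assert that either is efficient among all tests
for trend.
\end{remark}

\section{Conclusion}

For many bins, closing the histogram into a ring costs at most a vanishing
increase in size, and it can reduce the required sample by a factor of order
$\sqrt n$. This answers the question about power raised in~\cite{p5} in the
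limit of many bins. The largest reduction, at fixed size and power, is
asymptotically $\max(\kappa_1,\kappa_2)\sqrt n$. When the linear test needs far
more than $n$ observations, the extremal alternatives are asymptotically
shallow linear ramps, so the shape that motivated the cyclic statistic is the
one on which it gains most. The maximal gain for a fixed number of bins, or for
a size that tends to zero with $n$, is not determined here.

\appendix

\section{Normal approximation near the uniform law}\label{app:clt}

This appendix proves Proposition~\ref{prop:power}. We first improve the
comparison between the multinomial histogram $X$ and the Poisson histogram $Y$.

\begin{lemma}[Removing the Poisson sample size]\label{lem:depois}
For all $n,N,\bp$,
\[
  \E|d(X)-d(Y)|\le V\sqrt N+2\sqrt{2n}+2N^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $D_i=X^{(k)}_{i+1}-X^{(k)}_i$. The increment $d(X^{(k+1)})-d(X^{(k)})$
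has absolute value at most $2$, and its conditional mean given the past is
\[
  \sum_{i<n}\bigl(\delta_i\sgn D_i+2s_i\mathbf 1[D_i=0]\bigr).
\]
Let $M\sim\Bin(k,2s_i)$ be the total count of bins $i$ and $i+1$. Given $M$, a
tie has probability at most $(M+1)^{-1/2}$, because
$\binom{2j}j4^{-j}\le(2j+1)^{-1/2}$. Also $2s_i\E(M+1)^{-1}\le1/(k+1)$. By
Jensen's inequality,
\[
  \sum_{i<n}2s_i\Pr(D_i=0)\le\sum_{i<n}\sqrt{\frac{2s_i}{k+1}}
  \le\sqrt{\frac{2n}{k+1}}.
\]
Split the increments between times $j$ and $N$ into their conditional means and
martingale differences. This gives
\[
  \E|d(X^{(j)})-d(X^{(N)})|
  \le V|j-N|+2\sqrt{2n}\,\bigl|\sqrt j-\sqrt N\bigr|+2\sqrt{|j-N|}.
\]
Average over $j=\Pi$, using $\E|\Pi-N|\le\sqrt N$ and
$|\sqrt\Pi-\sqrt N|\le|\Pi-N|/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
By~\eqref{eq:CSall}, $\sqrt N\,V=O(n^{1/4})$, so $V\to0$. Together with
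$H=O(1)$, this gives
\begin{equation}\label{eq:flat}
  \frac1n\sum_{i=1}^n(\sqrt{ns_i}-1)^2=O(n^{-1/2}),\qquad
  \frac1n\sum_{i<n}\sqrt{Nn}\,|\delta_i|=O(n^{-1/4}).
\end{equation}
Since $s_i\le2/n+2(\sqrt{s_i}-n^{-1/2})^2$, the sum of the $s_i$ over any
$o(n)$ edges tends to zero. In particular, $\max_is_i\to0$.

For $i<n$ put
\[
  \xi_i=N^{-1/2}\bigl(|Y_{i+1}-Y_i|-\E|Y_{i+1}-Y_i|\bigr).
\]
These variables are centered and $1$-dependent. The second and fourth cumulants
of $Y_{i+1}-Y_i$ both equal $2Ns_i$, so
\[
  \E\xi_i^2\le2s_i,\qquad\E\xi_i^4\le C(s_i^2+s_i/N).
\]
By Cauchy--Schwarz, $\sum_i\E|\xi_i|^3\le C(\max_is_i+1/N)^{1/2}\to0$.

By~\eqref{eq:flat}, all but $o(n)$ edges satisfy
$|\sqrt{ns_i}-1|+\sqrt{Nn}\,|\delta_i|\le n^{-1/8}$. For two consecutive such
edges, the vector
\[
  \sqrt{n/N}\,(Y_{i+1}-Y_i,\ Y_{i+2}-Y_{i+1})
\]
has bounded fourth moments and converges in law to $(Z_2-Z_1,Z_3-Z_2)$,
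uniformly in $i$. By~\eqref{eq:sigma},
$n(\E\xi_i^2+2\E\xi_i\xi_{i+1})\to\sigma_\infty^2$ for these $i$. The remaining
$o(n)$ indices contribute $o(1)$ to the variance, because $\E\xi_i^2\le2s_i$.
Hence $\Var\sum_i\xi_i\to\sigma_\infty^2$.

For a sum of centered $1$-dependent variables with total variance one, the
Kolmogorov distance to the normal law is at most an absolute constant times the
sum of the third absolute moments~\cite[Theorem~2.6]{chenshao}. Thus
$(d(Y)-\mu_N(\bp))/\sqrt N$ converges in law to
$\mathcal N(0,\sigma_\infty^2)$. By Lemma~\ref{lem:depois} we may replace $Y$
by $X$. By~\eqref{eq:drift} and~\eqref{eq:H}, $\Gamma_N=G_N-H+o(1)$, which
proves the first limit. The second follows from $\Var(X_n-X_1)\le2Ns_n=o(N)$,
which shows that $(d^c-d)/\sqrt N-W_N\to0$ in probability.

Under $\bu$ we have $G_N=W_N=H=0$. Both thresholds therefore equal
$\mu_N(\bu)+(\sigma_\infty z_\alpha+o(1))\sqrt N$, and the formulas for the
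powers follow.
\end{proof}

\end{document}
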